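# GLOBAL LIPSCHITZ OPTIMIZATION AT FIXED ACCURACY WITH POLYLOGARITHMICALLY MANY WEAK SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many weak subdifferentials are needed to globally minimize a nonsmooth, nonconvex Lipschitz function on a cube or a ball in $\mathbb R^n$. A query returns the value and the entire weak subdifferential at a point, and only queries are counted. We give a randomized target level method that reaches normalized accuracy $\varepsilon$ with high probability after $(\varepsilon^{-1}\log n)^{O(1/\varepsilon^2)}$ queries. At fixed accuracy this is polylogarithmic in $n$, whereas local information requires exponentially many queries. The method tolerates errors of $\varepsilon/100$ in the scalar parts of the weak subgradients. We also prove that no dimension-free bound exists: $\Omega(\log n/\log\log n)$ exact queries are necessary for every fixed $\varepsilon<1$. When errors proportional to $\varepsilon$ are allowed, the power of $\log n$ must tend to infinity as $\varepsilon\to0$.

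*2020 Mathematics Subject Classification.* 90C26, 90C60, 65K05, 49J52.

*Keywords.* Weak subgradient, nonconvex optimization, global optimization, target level, oracle complexity.

## 1. Introduction

This paper concerns the global minimization of Lipschitz functions that need be neither convex nor smooth.

For convex functions, the projected subgradient method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations in every dimension [11]. Its stepsize can be set from the optimal value [12] or from an adjustable target level [6].

Without convexity, local information gives much less. Gradient sampling finds stationary points [2]. Approximate Goldstein stationarity can be reached at a dimension-free cost with randomization [16], but has exponential deterministic cost [8]. Polynomial bounds for global minimization are known under further structure, such as star-convexity [9]. For general Lipschitz functions, every method that uses local information needs exponentially many queries in the dimension [11].

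The weak subgradients of Azimov and Gasimov [1] replace supporting hyperplanes by supporting cones, and so carry global information. They are closely related to radial epiderivatives [7], which characterize global descent directions [5]. Dinc Yalcin and Kasimbeyli [4] introduced a weak subgradient method. Dinc Yalcin [3] added a path based target level, with the aim of reaching the optimal value, and gave a rate estimate in which the dimension does not appear. That analysis rests on an inequality which forces convexity when it is imposed at all points (Remark 1). Weakening it is posed as a problem in [3]. We know of no published bound on the number of weak subdifferentials that improves on exhaustive search for general Lipschitz functions.

Our aim is to find out how this number depends on the dimension when the inequality is dropped altogether. We consider 1-Lipschitz functions on a cube or ball of circumradius 1 and prove the following.

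- A randomized method finds an $\varepsilon$-global minimizer with $(C\varepsilon^{-1}\ln n)^{C/\varepsilon^2}$ queries, even if the oracle has error $\varepsilon/100$ (Theorem 1).
- For every fixed $\varepsilon<1$, randomized methods need $\Omega(\ln n/\ln\ln n)$ queries, even if the oracle is exact (Theorem 2).
- If the oracle has error proportional to $\varepsilon$, then for every $d$ and all sufficiently small fixed $\varepsilon$, they need $\Omega(\ln^d n)$ queries (Theorem 3).

These are statements about information, not running time. A query returns a whole weak subdifferential, which is in general hard to compute, and the work between queries is not counted.

The difficulty is that a nearby dip of the graph can hide a distant minimizer from all supporting cones at a point. Random sampling neutralizes very close dips. To prove this with few samples we combine the rising sun lemma, the maximal theorem [14], a covering bound of the type in [17], and chaining [15]. A recursion then handles the remaining dips by combining them into steeper and steeper segments, an idea related to Preiss's construction of points of differentiability [13]. The lower bounds reveal one piece of the objective per round, as in [10].

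Section 2 introduces the oracle and proves the sampling estimate. Section 3 presents the method and its convergence analysis. Section 4 constructs worst-case test problems, and Section 5 concludes.

## 2. Preliminaries

In this section we describe the information available to a method and prove the estimates on Lipschitz functions needed later. The norm is Euclidean, $u_+=\max\{u,0\}$, and $C$ denotes absolute constants.

### 2.1. Weak Subdifferentials

**Definition 1** ([1]). The weak subdifferential $\partial^w_{\mathbb S}f(x)$ of $f:\mathbb S\to\mathbb R$ at $x\in\mathbb S$ consists of all $(v,c)\in\mathbb R^n\times\mathbb R_+$ such that
$$f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|\qquad\text{for all }y\in\mathbb S.$$

**Assumption 1.** *We have $n\ge2$. The set $\mathbb S$ is closed and convex, contains the cube $Q=[-n^{-1/2},n^{-1/2}]^n$, and lies in the unit ball. The function $f:\mathbb S\to\mathbb R$ is 1-Lipschitz.*

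This assumption holds throughout, and $f^*=\min_{\mathbb S}f$. By scaling, the results apply to an $L$-Lipschitz function on any cube or ball of diameter $d_{\mathbb S}$, with error $\varepsilon Ld_{\mathbb S}/2$ in place of $\varepsilon$.

**Definition 2.** A *$\delta$-accurate oracle* answers a query $x\in\mathbb S$ with $f(x)$ and a set $\mathcal W(x)$ satisfying
$$\partial^w_{\mathbb S}f(x)+(0,\delta)\subseteq\mathcal W(x)\subseteq\partial^w_{\mathbb S}f(x).$$
The oracle is *exact* if $\delta=0$. An answer defines the lower model
$$m_x(y)=f(x)+\sup_{(v,c)\in\mathcal W(x)}\{\langle v,y-x\rangle-c\|y-x\|\}\le f(y).$$

The next lemma is a form of the known relation between weak subdifferentials and radial epiderivatives [7].

**Lemma 1.** *Let $x\in\operatorname{int}\mathbb S$, $y\in\mathbb S\setminus\{x\}$, and*
$$\rho(h)=\inf\{(f(x+th)-f(x))/t:\ t>0,\ x+th\in\mathbb S\}.$$
*Then $m_x(y)\ge f(x)+\rho(y-x)-2\delta$.*

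*Proof.* The function $\rho$ is positively homogeneous and at least $-1$ on the unit sphere. It is also lower semicontinuous there. Indeed, let $h_i\to h$, take nearly minimizing $t_i$, and pass to a convergent subsequence. If its limit is positive, use the closedness of $\mathbb S$. If it is zero, then eventually $x+t_ih\in\mathbb S$, and replacing $h_i$ by $h$ changes the quotient by at most $\|h_i-h\|$.

Let $h_0=(y-x)/\|y-x\|$, $\alpha<\rho(h_0)$ and $v=(c+\alpha)h_0$. For unit $h$,
$$\langle v,h\rangle-c=\alpha-(c+\alpha)\|h-h_0\|^2/2 .$$
For large $c$ this is at most $\rho(h)$ on the whole sphere. Hence $(v,c+\delta)\in\mathcal W(x)$. Let $\alpha\uparrow\rho(h_0)$ and use $\|y-x\|\le2$. □

**Remark 1.** The hypothesis used in [3] is $f(y)-f(x)\ge f'(x;y-x)$. If it holds for all $x,y\in\mathbb S$, then a Lipschitz $f$ is convex. To see this, restrict $f$ to a segment and take an interior point where the restriction is differentiable. The inequalities towards the two endpoints show that the graph at this point lies on or below the chord. Such points are dense in the segment.

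### 2.2. Sampling of Short-Range Slopes

Fix $\varepsilon\in(0,1)$ and put
$$\beta=\frac{\varepsilon}{100},\qquad J=\lceil\log_2(n+1)\rceil,\qquad \Lambda=\Big\lceil \frac{C_0(J+1)}{\beta}\Big\rceil,\qquad N=\Lambda^{15}.$$
Here $C_0$ is an absolute constant, large enough for the numerical inequalities below.

We begin with a version of Riesz's rising sun lemma.

**Lemma 2.** *Let $F$ be $M$-Lipschitz on $[0,R]$ with $F(R)\ge F(0)+\sigma$, where $\sigma>0$. Then the set of $u$ with $F(u)\le F(0)+\sigma$ and $F(u)=\min_{[u,R]}F$ has length at least $\sigma/M$.*

*Proof.* For $w\in[F(0),F(0)+\sigma]$, the largest $u$ with $F(u)\le w$ belongs to this set and has $F(u)=w$. So $F$ maps the set onto a superset of an interval of length $\sigma$. □

In the rest of this subsection, $\Phi$ is 1-Lipschitz on $\mathbb R^{n+1}$, $r>0$, and $p$ is a random point whose density $\pi$ satisfies
$$\pi(p')\le2\pi(p'')\quad\text{whenever }\|p'-p''\|\le12r. \tag{1}$$
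The gradient $g=\nabla\Phi(p)$ exists almost surely, and $\|g\|\le1$. For $h$ in $\mathbb D=\{h\in\mathbb R^{n+1}:\|h\|\le2\}$, define the *short-range slope*
$$\phi_p(h)=\inf_{0<\tau\le r}\frac{\Phi(p+\tau h)-\Phi(p)}{\tau}.$$
It is 1-Lipschitz in $h$. Although it is nonlinear, its increments are controlled by those of $\langle g,h\rangle$.

**Lemma 3.** *For $h,h'\in\mathbb D$ and $0<\theta<1$,*
$$\mathbb P\big(|\phi_p(h)-\phi_p(h')|>10\theta\big)\le C\theta^{-2}\,\mathbb P\big(|\langle g,h-h'\rangle|>\theta\big).$$

*Proof.* Put $e=h'-h$, so that $\|e\|\le4$. Let $E$ be the set where the derivative of $\Phi$ along $e$ does not exist or exceeds $\theta$ in absolute value. Let $E'$ be the set of $p$ with $|\phi_p(h)-\phi_p(h')|>10\theta$.

If $p\in E'$, some $\tau\le r$ satisfies $|\Phi(p+\tau h+\tau e)-\Phi(p+\tau h)|>10\theta\tau$. Hence
$$|\Phi(p+uh+\tau e)-\Phi(p+uh)|>6\theta\tau\qquad\text{for }(1-\theta)\tau\le u\le\tau .$$
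For each such $u$, the set of $v\in[0,\tau]$ with $p+uh+ve\in E$ has length at least $\theta\tau$. Thus $\{(u,v):p+uh+ve\in E\}$ has density at least $\theta^2$ in $[0,\tau]^2$.

By the Hardy–Littlewood maximal theorem [14], the union of the axis-parallel squares in which a planar set has density at least $\theta^2$ has area at most $C\theta^{-2}$ times that of the set. Consequently, for every $p$,
$$\int_{[0,r]^2}\mathbf 1_{E'}(p+uh+ve)\,du\,dv\le C\theta^{-2}\int_{[0,2r]^2}\mathbf 1_{E}(p+uh+ve)\,du\,dv .$$
Take expectations. All the translations have length at most $12r$, so (1) gives the claim. □

**Lemma 4.** *For $q,\theta\in(0,1/2]$ there is $\mathcal N\subset\mathbb D$ with $\ln|\mathcal N|\le C\theta^{-2}\ln(1/(q\theta))$ such that every $h\in\mathbb D$ has some $h'\in\mathcal N$ with $\mathbb P(|\langle g,h-h'\rangle|>\theta)\le q$.*

*Proof.* Consider any finite $\mathcal N\subset\mathbb D$ in which this probability exceeds $q$ for all distinct pairs. By a union bound there are $b=\lceil2q^{-1}\ln|\mathcal N|\rceil$ realizations $g_1,\dots,g_b$ such that each distinct pair satisfies $|\langle g_i,h-h'\rangle|>\theta$ for some $i$.

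Given $h\in\mathcal N$, run the perceptron procedure from $u=0$: while some $|\langle g_i,h-u\rangle|>\theta/2$, add $\pm\theta g_i/2$ to $u$, with the sign of that inner product. Each step lowers $\|h-u\|^2$ by at least $\theta^2/4$, so there are at most $16/\theta^2$ steps. Distinct elements of $\mathcal N$ give distinct final vectors. Thus $|\mathcal N|\le(2b+1)^{16/\theta^2}$, which implies the stated size bound. A maximal such set $\mathcal N$ has the required approximation property. □

We can now treat all directions at once with polylogarithmically many samples.

**Proposition 1.** *Let $Z$ be any event in the random trial that produces $p$, and perform $N$ independent trials. With probability at least $1-e^{-\Lambda^3}$, the following holds for all $h\in\mathbb D$ simultaneously. If*
$$\mathbb P\big(Z\text{ and }\phi_p(h)\ge-9\beta\big)\ge\Lambda^{-10}, \tag{2}$$
*then in some trial $Z$ occurs and $\phi_p(h)\ge-10\beta$.*

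*Proof.* Let $\theta=1/\Lambda$. For $0\le j<J$, let $\mathcal N_j$ be the set given by Lemma 4 for $q_j=N^{-3\cdot2^j}$. Let $\mathcal N_J$ be a Euclidean $\theta$-net of $\mathbb D$ with at most $(5\Lambda)^{n+1}$ points. Then $|\mathcal N_j|\le N^{C2^j\Lambda^2}$ for all $j\le J$. For each $h$, fix its approximations $h_j\in\mathcal N_j$.

Say that a trial *breaks* the pair $(h_j,h_{j+1})$ if $|\phi_p(h_j)-\phi_p(h_{j+1})|>20\theta$. We have $\mathbb P(|\langle g,h_j-h_{j+1}\rangle|>2\theta)\le2q_j$. By Lemma 3, one trial breaks the pair with probability at most $C\Lambda^2q_j\le Nq_j$. The probability that at least $\Lambda^4$ trials break it is therefore at most
$$(N^2q_j)^{\Lambda^4}\le N^{-2^j\Lambda^4}.$$
There are at most $N^{3C2^j\Lambda^2}$ pairs with index $j$. So, except with probability $e^{-\Lambda^3}/2$, every pair is broken by fewer than $\Lambda^4$ trials.

If $h$ satisfies (2), then Lemma 3 gives
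$$\mathbb P\big(Z\text{ and }\phi_p(h_0)\ge-9\beta-10\theta\big)\ge\Lambda^{-10}/2 .$$
By Chernoff's inequality, this event occurs in at least $\Lambda^5/4$ trials for every such $h_0$, except with probability $|\mathcal N_0|e^{-\Lambda^5/16}\le e^{-\Lambda^3}/2$. Since $J\Lambda^4<\Lambda^5/4$, one of these trials breaks none of the pairs belonging to $h$. In that trial,
$$\phi_p(h)\ge-9\beta-(10+20J+1)\theta\ge-10\beta .\qquad\square$$

## 3. Weak Subgradient Sampling Method with Target Level

We consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb S$$
with a $\delta$-accurate oracle, where $\delta\le\beta$. Let $\mathbb S'=(1-\beta)\mathbb S$, let $\mathcal Y\subset\mathbb S'$ be a finite $\beta$-net of $\mathbb S'$, and put $K=\lceil6/\beta^2\rceil$.

The target level is $\ell=f^{rec}-2\beta$, where $f^{rec}$ is the best value known when the level is set. Thus $|f-\ell|\le3$ on $\mathbb S$.

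We use homogeneous coordinates, in which a move towards a point $y$ becomes a translation. Write $\hat x=(x,1)$ and define
$$\mathcal K=\{s\hat x:s\ge0,\ x\in\mathbb S\},\qquad \Phi(s\hat x)=\tfrac15s\,(f(x)-\ell).$$
A value of $\Phi$ costs one query. Almost everywhere $5\nabla\Phi=(\nabla f,\ f-\ell-\langle\nabla f,x\rangle)$, so $\Phi$ is 1-Lipschitz on the convex cone $\mathcal K$. For the analysis only, we extend it to a 1-Lipschitz function on $\mathbb R^{n+1}$. The last coordinate of $H\in\mathcal K$ is its *height*, written $|H|$.

The method consists of *runs*. A run has a center $o\in\mathbb S'$ and makes recursive calls. A call at depth $k$ has vectors $W_0=0,W_1,\dots,W_k\in\mathbb R^n$, which define a direction and a convex cone:
$$V_k=(K-k)\hat o-(W_k,0),$$
$$\mathcal K_k=\{s\hat y:\ s\ge0,\ y\in\mathbb S,\ \langle W_i,y-o\rangle\le1\text{ for all }i\le k\}.$$
The call receives a point $a$ and a range $R\in(0,1]$ such that
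$$\|W_i\|^2\le6i\ \ (i\le k),\qquad a,\ a+RV_k\in\mathcal K,\qquad \Phi(a+RV_k)-\Phi(a)\ge(k+1)\beta R. \tag{3}$$
For $k\le K$, our constants give $\|W_k\|\le\Lambda$ and $\|V_k\|+(k+1)\beta+2\le\Lambda^2$.

The call uses the parameters
$$R'=\frac R{\Lambda^{3}},\qquad\sigma=\frac R{\Lambda^{7}},\qquad r=\frac{\sigma}{20n^2\Lambda^5},\qquad r_0=\frac{\beta r}8,$$
and the grid $\mathcal T=\{r_0(1+\Lambda^{-3})^i:i=0,1,\dots\}\cap(0,2\Lambda^3]$.

A *trial*,. by definition, draws $u$ uniformly from $[0,R]$ and, independently, $\zeta\in\mathbb R^{n+1}$ with density proportional to $e^{-\|\zeta\|/(20r)}$. It sets
$$\xi=\sigma\hat o+\zeta,\qquad p=a+uV_k+\xi .$$
The densities of $\zeta$ and $p$ both satisfy (1).

The trial is *regular* if $\|\zeta\|\le\sigma/(4\Lambda\sqrt n)$. In that case $\xi=|\xi|\hat y$ with $\|y-o\|\le1/(\Lambda\sqrt n)$. Since $\mathbb S$ contains the ball of radius $\beta/\sqrt n$ about $o$, a regular trial has
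$$\|\xi\|\le2\sigma,\qquad \xi\in\mathcal K_k,\qquad p\in\operatorname{int}\mathcal K.$$
As $\mathbb E\,e^{\|\zeta\|/(40r)}=2^{n+1}$, a trial is irregular with probability at most $e^{-\Lambda^4/10}$.

Algorithm 1 finds a descent step that is not too short. Algorithm 2 amplifies this step, and Algorithm 3 controls the center and the level. A run *fails* as soon as it draws an irregular trial.

---

**Algorithm 1** Computing a first descent step.

1. Draw $N$ trials. For each, write $p=s\hat x$ and query $x$.
2. Choose $y\in\mathcal Y$ with $\hat y\in\mathcal K_k$ and $m_x(y)<\ell-52\beta$ for all these $x$. If there is none, end the run with the *cut* $(W_1,\dots,W_k)$.
3. For each of these $x$, evaluate $f$ on a $\beta$-net of the part in $\mathbb S$ of the ray from $x$ through $y$.
4. Draw $N$ further trials.
5. By evaluating $\Phi$, search the $2N$ trials and all $\tau_0\in\mathcal T$ for a choice satisfying
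$$u\le R-R',\qquad\Phi(p)\le\Phi(a)+k\beta u+4\sigma, \tag{4}$$
$$\Phi(p+\tau_0\hat y)\le\Phi(p)-4\beta\tau_0, \tag{5}$$
$$\Phi(p+\tau V_k)\ge\Phi(p)+(k-\tfrac12)\beta\tau\quad\text{for all }\tau\in\mathcal T\cap[\tau_0,R']. \tag{6}$$
6. Return $(u,\xi,p,y,\tau_0)$. If there is no such choice, the run fails.

---

**Algorithm 2** Recursive descent at depth $k$, with input $(W_0,\dots,W_k,a,R)$.

1. Obtain $(u,\xi,p,y,\tau_0)$ from Algorithm 1. Set $\lambda=0$ and $H=\tau_0\hat y$.
2. **While** $\lambda+|H|\le R'$:
   - Write $H=T\hat z$, and set $b=p+\lambda V_k+H$ and $W_{k+1}=W_k+z-o$.
   - Call Algorithm 2 with input $(W_0,\dots,W_{k+1},b,T)$, and let $(\lambda',H')$ be its output.
   - Set $\lambda\leftarrow\lambda+\lambda'$ and $H\leftarrow(1-\lambda'/T)H+H'$.
3. Return $(u+\lambda,\ \xi+H)$.

---

**Algorithm 3** Weak subgradient sampling method with target level.

1. Evaluate $f(0)$.
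2. Set $\ell=f^{rec}-2\beta$ and $\mathcal O=\{0\}$. *Whenever any later query gives a value below $\ell+\beta$, return to this step immediately.*
3. Repeat $6K$ times:
   - Perform a run for each $o\in\mathcal O$: evaluate $f(o)$, and call Algorithm 2 with $k=0$, $a=0$, $R=1$. If it returns $(\lambda,H)$, evaluate $\Phi(\lambda V_0+H)$.
   - Replace $\mathcal O$ by the set of projections $P_{\mathbb S'}(o+W_i/(6K))$, where $o\in\mathcal O$ and $W_i$ belongs to the cut, if any, that ended its run.
4. Return the best point evaluated.

---

We start the convergence analysis by showing that Step 2 of Algorithm 1 produces a descent direction.

**Lemma 5.** *If Step 3 of Algorithm 1 is completed without a change of level, then each of the first $N$ trials has some $\tau\in(0,|p|/\beta]$ with $\Phi(p+\tau\hat y)<\Phi(p)-10\beta\tau$.*

*Proof.* Write $p=s\hat x$. We have $y\ne x$ because $m_x(x)=f(x)>\ell$. Step 3 shows that $f\ge\ell$ at all points $x_t=x+t(y-x)\in\mathbb S$ with $t\ge0$. By Lemma 1, some such $t>0$ satisfies
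$$0\le f(x_t)-\ell<(1-t)(f(x)-\ell)-50\beta t .$$
Hence $t<1$ and $t/(1-t)\le1/\beta$. Take $\tau=st/(1-t)$, so that $p+\tau\hat y=\frac{s}{1-t}\hat x_t$, and multiply the inequality by $s/(5(1-t))$. □

The next lemma does not depend on the outcomes of the trials, because (4)–(6) are checked by evaluation. Put $\gamma_k=(2+k/K)\beta$.

**Lemma 6.** *Every call of Algorithm 2 satisfies (3), $k<K$ and $R\ge(n^2\Lambda^{16})^{-k}$. Its regular trials have $|p|\le K+1$, and its loop is executed at most $\Lambda^{10}$ times. If it returns $(\bar\lambda,\bar H)$, then $0\le\bar\lambda\le R$, $\bar H\in\mathcal K_k$, and*
$$\Phi(a)-\Phi(a+\bar\lambda V_k+\bar H)+k\beta\bar\lambda-\beta|\bar H|\ \ge\ \gamma_k|\bar H|+\Lambda^{-7}R. \tag{7}$$

*Proof.* The initial call satisfies (3), since $\Phi(V_0)=K(f(o)-\ell)/5\ge\beta$. No input with $k=K$ satisfies (3), since this would give $(K+1)\beta\le\|V_K\|\le\sqrt{6K}$. We may therefore argue by downward induction on $k$ for inputs satisfying (3).

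The function $\tau\mapsto\Phi(p+\tau V_k)-(k-\frac12)\beta\tau$ is $\Lambda^2$-Lipschitz. Rounding $\tau$ down to the grid, we deduce from (6) that
$$\Phi(p+\tau V_k)\ge\Phi(p)+(k-1)\beta\tau\qquad\text{for all }\tau\in[\tau_0,R']. \tag{8}$$
With $T=|H|$ and $b=p+\lambda V_k+H$, define the *gain*
$$\Gamma=\Phi(p)-\Phi(b)+k\beta\lambda-\beta T .$$
We claim that the loop preserves
$$H\in\mathcal K_k,\qquad0\le\lambda\le R',\qquad\lambda+T\ge\tau_0,\qquad\Gamma\ge\gamma_{k+1}(\lambda+T). \tag{9}$$
Initially this follows from (5).

Suppose (9) holds and $\lambda+T\le R'$. By (4), both $b$ and $b^+=p+(\lambda+T)V_k$ belong to $\mathcal K$. From (8) and (9),
$$\Lambda^2T\ \ge\ \Phi(b^+)-\Phi(b)\ \ge\ (k+1)\beta T+\Gamma-\beta(\lambda+T)\ \ge\ (k+1)\beta T+\frac\Gamma2. \tag{10}$$
In particular $T>0$. Moreover $b^+=b+TV_{k+1}$, $\Gamma/2\ge\beta T$, and
$$\|W_{k+1}\|^2=\|W_k\|^2+2\langle W_k,z-o\rangle+\|z-o\|^2\le6k+2+4 .$$
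So the recursive call satisfies (3).

If that call returns, the update replaces $b$ by $b+\lambda'V_{k+1}+H'$ and increases $\lambda+T$ by $|H'|$. It increases $\Gamma$ by exactly the left side of (7) for the recursive call, which is at least $\gamma_{k+1}|H'|+\Lambda^{-7}T$. Since $\lambda'\le T$ and $\mathcal K_{k+1}\subseteq\mathcal K_k$, this proves (9).

By (10), $T\ge\Gamma/(2\Lambda^2)$, so each execution multiplies $\Gamma$ by at least $1+\Lambda^{-9}/2$. Whenever the loop is entered, $2\beta r_0\le\Gamma\le2\Lambda^2R$. Hence there are at most $1+4\Lambda^9\ln(n^2\Lambda^{16})\le\Lambda^{10}$ executions. Also $T\ge\beta r_0/\Lambda^2\ge R/(n^2\Lambda^{16})$, which gives the bound on the ranges.

The height of $a+RV_k$ is $K$ in the initial call. The heights of $p$ and $b^+$ exceed that of $a+RV_k$ by at most $2\sigma$. Over at most $K$ levels this gives $|p|\le K+1$.

Finally, when the loop ends, $\lambda+T>R'$, and (9) yields
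$$\Gamma\ge\gamma_kT+\beta R'/K\ge\gamma_kT+\Lambda\sigma .$$
By (4), the left side of (7) is at least $\Gamma-4\sigma-\beta|\xi|$. As $|\xi|\le2\sigma$, inequality (7) follows. The conditions on $\bar\lambda$ and $\bar H$ follow from (4), (9) and $\xi\in\mathcal K_k$. □

**Lemma 7.** *Conditionally on the past, Algorithm 1 causes a failure with probability at most $2e^{-\Lambda^3}$.*

*Proof.* We define two events for a single trial.

- $Z_1$: $u\le R-R'$, $\Phi(p)\le\Phi(a)+k\beta u+3\sigma$, and $\Phi(p+\tau V_k)\ge\Phi(p)+k\beta\tau$ for all $\tau\in[0,R']$.
- $Z_2$: (4) holds, and $\Phi(p+\tau V_k)\ge\Phi(p)+(k-\frac12)\beta\tau$ for all $\tau\in[r,R']$.

Fix $\xi$ with $\|\xi\|\le2\sigma$. The function $F(u)=\Phi(a+\xi+uV_k)-k\beta u$ is $\Lambda^2$-Lipschitz, and $F(R)-F(0)\ge\beta R-4\sigma$. The points given by Lemma 2 satisfy $R-u\ge(\beta R-5\sigma)/\Lambda^2\ge R'$, so they lie in $Z_1$. Therefore $\mathbb P(Z_1)\ge\Lambda^{-9}/2$. The Lipschitz property and $4r_0=\beta r/2$ also give
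$$(u,\zeta)\in Z_1,\quad 0\le v\le r_0,\quad y\in\mathbb S\qquad\Longrightarrow\qquad(u,\zeta+v\hat y)\in Z_2. \tag{11}$$

Assume that the first $N$ trials are regular and satisfy the conclusion of Proposition 1 for $Z=Z_2$, and that Step 4 is reached. For the chosen $y$, let $Z_3$ be the part of $Z_1$ where
$$\Phi(p+\tau\hat y)<\Phi(p)-8\beta\tau \tag{12}$$
for some $\tau\in[r_0,r_0+r]$. Note that if (12) holds for some $\tau\in[r_0,\Lambda^3]$, then rounding $\tau$ up to a point $\tau_0\in\mathcal T$ gives (5).

*Case 1: $\mathbb P(Z_3)\ge\Lambda^{-9}/4$.* Except with probability $e^{-\Lambda^6/4}$, one of the new trials lies in $Z_3$. It satisfies (4)–(6).

*Case 2: $\mathbb P(Z_1\setminus Z_3)\ge\Lambda^{-9}/4$.* On $Z_1\setminus Z_3$, the 3-Lipschitz function $F(v)=\Phi(p+v\hat y)+9\beta v$ is at least $F(0)+\beta r_0$ on $[r_0,r_0+r]$. Apply Lemma 2 on $[0,r_0+r]$ with increment $\beta r_0/2$. It gives a set of $v\in[0,r_0]$, of length at least $\beta r_0/6$, on which $\phi_{p+v\hat y}(\hat y)\ge-9\beta$. Averaging over $v$, and using (11) and (1) for $\zeta$, we obtain
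$$\mathbb P\big(Z_2\text{ and }\phi_p(\hat y)\ge-9\beta\big)\ge\frac{\beta}{48}\Lambda^{-9}\ge\Lambda^{-10}.$$
Hence one of the first $N$ trials lies in $Z_2$ and has $\phi_p(\hat y)\ge-10\beta$. For this trial, the number $\tau$ of Lemma 5 must exceed $r$. It is at most $(K+1)/\beta\le\Lambda^3$ by Lemma 6. So this trial satisfies (4)–(6).

The exceptional probabilities add up to at most $e^{-\Lambda^3}+e^{-\Lambda^6/4}+2Ne^{-\Lambda^4/10}\le 2e^{-\Lambda^3}$. □

The convergence and the cost of the method are given in the following theorem.

**Theorem 1.** *Let Assumption 1 hold, let $0<\varepsilon<1$, and let the oracle be $\delta$-accurate with $\delta\le\varepsilon/100$. Then Algorithm 3 makes at most*
$$\Big(\frac{C\ln n}{\varepsilon}\Big)^{C/\varepsilon^2}$$
*queries, and with probability at least $1-n^{-2}$ it returns a point $x$ with $f(x)\le f^*+\varepsilon$.*

*Proof.* Each change of level lowers the record by at least $\beta$, so there are at most $1+1/\beta$ levels. Each level has at most $K^{6K}$ runs. By Lemma 6, each run has at most $\Lambda^{10K}$ calls. In total there are at most $\Lambda^{23K}$ calls.

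Lemma 6 also gives $|\mathcal T|\le C\Lambda^3K\ln(n\Lambda)$, so each execution of Algorithm 1 makes at most $\Lambda^C$ queries. This proves the query bound. By Lemma 7, the probability that any run fails is at most $2\Lambda^{23K}e^{-\Lambda^3}\le n^{-2}$.

Suppose no run fails, and consider the last level $\ell$. No initial call returns at this level, since (7) would give $\Phi(\lambda V_0+H)<0$ and hence a change of level. So every run ends with a cut.

Choose $y^*\in\mathcal Y$ with $f(y^*)\le f^*+2\beta$, and suppose that $f(y^*)<\ell-52\beta$. Since $m_x\le f$, the point $y^*$ satisfies all the model inequalities in Step 2 of Algorithm 1. Every cut therefore contains a vector $W_i$ with $\langle W_i,y^*-o\rangle>1$. The corresponding new center $o'$ satisfies
$$\|o'-y^*\|^2<\|o-y^*\|^2-\frac2{6K}+\frac{6K}{(6K)^2}=\|o-y^*\|^2-\frac1{6K}.$$
Starting from $\|y^*\|^2\le1$, this cannot happen $6K$ times. Hence $f^{rec}=\ell+2\beta\le f^*+56\beta<f^*+\varepsilon$. □

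**Remark 2.** Randomization is essential. Given a deterministic method, answer each query $x$ with the value $0$ and the weak subdifferential of $-\|\cdot-x\|$ at $x$. These answers are exact for $f=-\operatorname{dist}(\cdot,X)$, where $X$ consists of the queries and the output. The method succeeds only if $X$ is an $\varepsilon$-net of $Q$, and a volume comparison then gives $|X|\ge(3\varepsilon)^{-n}$.

## 4. Worst-Case Test Problems

In this section we show that the dimension cannot be removed from Theorem 1. The bounds hold even for parallel methods. A *round* consists of at most $\exp(n^{1/4})$ simultaneous queries, and $n$ is sufficiently large throughout.

Put $\eta=n^{-1/10}$. A *chain* is a sequence $A_1\supseteq\dots\supseteq A_m$ of nonempty sets of vertices of $Q$. These vertices are unit vectors. Write $z_j(x)=\max_{a\in A_j}\langle a,x\rangle$, and call $x$ *$j$-blind* if $|\langle a,x\rangle|\le\eta$ for all $a\in A_j$. For a given point $x$ and unit vector $h$, write
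$$D_tF=\big(F(x+th)-F(x)\big)/t.$$

**Lemma 8.** *Let $m\le n^{1/5}$. Suppose each chain is assigned functions $F_1,\dots,F_m\le F_m=F$, where $F$ is 1-Lipschitz and $F_j$ depends only on $A_1,\dots,A_j$. Assume the following.*

*(i) If $x\in\mathbb S$ is $j$-blind, then $F(x)=F_j(x)$. Moreover, whenever $\|h\|=1$, $t>0$ and $x+th\in\mathbb S$, some $t'\in(0,t]$ has $D_tF\le D_{t'}F_j+\delta$.*

*(ii) If $x\in\mathbb S$ is $m$-blind, then $F(x)<\max_{\mathbb S}F-\varepsilon$.*

*Then for every randomized method with fewer than $m$ rounds, there are a function $f=-F$ and a $\delta$-accurate oracle for which it returns an $\varepsilon$-minimizer with probability at most $1/n$.*

*Proof.* At a $j$-blind point, (i) and $F_j\le F$ imply
$$\partial^w_{\mathbb S}(-F_j)(x)+(0,\delta)\subseteq\partial^w_{\mathbb S}f(x)\subseteq\partial^w_{\mathbb S}(-F_j)(x).$$
Let the oracle return the leftmost set for the least $j$ such that $x$ is $j$-blind, and the exact answer if there is no such $j$. This oracle is $\delta$-accurate. Its answer at a $j$-blind point is determined by $A_1,\dots,A_j$.

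Let $B=\lceil\exp(2n^{1/4})\rceil$, so that $B^m\le e^{\sqrt n/5}$. Two independent random vertices have $|\langle a,a'\rangle|>n^{-1/4}$ with probability at most $2e^{-\sqrt n/2}$. Hence there are $B^m$ vertices with all pairwise inner products at most $n^{-1/4}$ in absolute value. If $b$ of them satisfy $|\langle a,x\rangle|>\eta$ for some $x\in\mathbb S$, then summing them with signs gives $b^2\eta^2\le b+b^2n^{-1/4}$. Thus $b\le n$.

Label these vertices by the words in $\{1,\dots,B\}^m$ and draw a uniform random word. Let $A_j$ consist of the vertices that share its first $j$ letters. Fix the random choices of the method, and regard its output as a query of round $m$.

Suppose that for every $i<j$ the queries of round $i$ are $i$-blind. This event, and on it the queries of round $j$, are determined by the first $j-1$ letters. Each of these queries then fails to be $j$-blind with conditional probability at most $n/B$. So the output is $m$-blind except with probability $mn\exp(-n^{1/4})\le1/n$. Apply (ii) and average to fix the word. □

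**Theorem 2.** *Fix $\varepsilon\in(0,1)$, let $n$ be sufficiently large, and let $\mathbb S$ be as in Assumption 1. For every randomized method that uses the exact oracle in fewer than $\lfloor\ln n/(20\ln\ln n)\rfloor$ rounds, there is a 1-Lipschitz function for which it returns an $\varepsilon$-minimizer with probability at most $1/n$.*

*Proof.* Let $m=\lfloor\ln n/(20\ln\ln n)\rfloor$, $\kappa=m^{-2}$, $s_j=\kappa^{m-j}$ and $\alpha_j=1-3\kappa j$. Then $\eta\le s_0$. Define
$$F_j=\max_{1\le i\le j}\ \alpha_i\min\{(z_i-\eta)_+,\ s_i\}.$$
At a $j$-blind point, $F(x)=F_j(x)\le\kappa s_j$. Also $\max_{\mathbb S}F\ge\alpha_m(1-\eta)$, which tends to 1. This gives (ii).

To verify (i) with $\delta=0$, let $y=x+th$. If $F(y)=F_j(y)$, take $t'=t$. Otherwise the maximum defining $F(y)$ is attained by some $i>j$ and $a\in A_i\subseteq A_j$. Then $\langle a,y\rangle-\eta>s_j$, since otherwise the $j$th term would be at least as large. Put $\omega=\langle a,h\rangle>0$. Since $\langle a,x\rangle\le\eta$, we have $D_tF\le\alpha_{j+1}\omega$.

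Choose $t'\in(0,t)$ with $\langle a,x+t'h\rangle=s_j+\eta$. Then $t'\omega\le(1+2\kappa)s_j$, and
$$D_{t'}F_j\ge\frac{\alpha_j-\kappa}{1+2\kappa}\,\omega\ge\alpha_{j+1}\omega\ge D_tF .$$
Lemma 8 completes the proof. □

With an inexact oracle, a smaller staircase of this kind can be placed on every step, and the construction can be iterated.

**Lemma 9.** *For every integer $d\ge0$ and every $\nu\in(0,1)$, there is $M=M(d,\nu)\ge2$ with the following property. For every integer $L\ge1$ there is $\varsigma\in[\eta,M^L\eta]$ such that each chain of length $m=L^d$ can be assigned $M$-Lipschitz functions $0\le G_1\le\dots\le G_m=G\le\varsigma$ on $\mathbb R^n$, where $G_j$ depends only on $A_1,\dots,A_j$ and:*

*(a) $G$ is constant on $\{z_m\ge\varsigma\}$.*

*(b) If $x$ is $j$-blind and $\|h\|=1$, then $G(x)=G_j(x)$, and each $t>0$ has some $t'\in(0,t]$ with $D_tG\le D_{t'}G_j+\nu$.*

*(c) If moreover $\omega=z_j(h)\ge\nu/2$, then some $t'\in(0,\varsigma]$ has $D_{t'}G_j\ge\omega-\nu/2$.*

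*Proof.* For $d=0$, take $G=\min\{(z_1-\eta)_+,4\eta/\nu\}$ and $\varsigma=12\eta/\nu^2$. In (c), take $t'=(4\eta/\nu+2\eta)/\omega$.

For $d\ge1$, split the chain into $L$ consecutive blocks of length $L^{d-1}$. Apply the induction hypothesis with $\nu'=\nu^2/16$ to each block. This gives functions $G^{(1)},\dots,G^{(L)}$, with constants $M'$ and $\varsigma'$. Put
$$\Omega=8/\nu,\qquad\kappa=\nu/100,\qquad s_i=\varsigma'\kappa^{-3i},\qquad\varsigma=s_L/\kappa^2 .$$
Note that $\Omega\varsigma'\le\kappa^2s_i$ for $i\ge1$.

Let $w_i$ be the first of the functions $z_j$ in block $i$, and let
$$\tilde w_i(x)=\min_y\{w_i(y)+\|x-y\|^2/(2s_i)\}$$
be its Moreau envelope. It is 1-Lipschitz, has a $1/s_i$-Lipschitz gradient, and satisfies $w_i-s_i/2\le\tilde w_i\le w_i$.

Let $\chi(u)=\min\{1,(u-1)_+\}$. Define $\psi$ by $\psi(2)=0$ and $\psi'(u)=\min\{1,\,u-2,\,1+1/\kappa-u\}_+$. Set
$$G=\sum_{i=1}^LE_i,\qquad E_i=s_i\,\psi(\tilde w_i/s_i)+\Omega\,\chi(\tilde w_i/s_i)\,G^{(i)} .$$
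For $j$ in block $i$, define $G_j$ by deleting the terms after $E_i$ and replacing $G^{(i)}$ by its truncation $G^{(i)}_j$ at $A_j$.

The following facts come directly from the definitions, the nesting of the chain, and (a) for the blocks.

- $E_i=0$ where $w_i\le s_i$, and $E_i\le w_i-s_i/2$ elsewhere.
- $E_1+\dots+E_i\le2s_i/\kappa$. Consequently $G(y)\le w_i(y)$ if $E_i$ is the last nonzero term at $y$.
- $E_1,\dots,E_{i-1}$ are constant on $\{w_i\ge s_i/2\}$, and all terms are constant on $\{z_m\ge\varsigma\}$.

Thus at most one term varies near any point, and every $G_j$ is $(2+\Omega M')$-Lipschitz. We obtain (a) and the stated bounds with $M=\kappa^{-5}M'$. Now let $x$ be $j$-blind, with $j$ in block $i$, and put $\omega=z_j(h)$. Later terms vanish at $x$, so $G(x)=G_j(x)$.

*Proof of (c), with $t'\le s_i/\kappa^2$.* If $w_i(x)\le3s_i$, then $G_j(x)\le3s_i$. For $t'=s_i/(\kappa\omega)$ we have $G_j(x+t'h)\ge(1/\kappa-4)s_i$. Hence $D_{t'}G_j\ge(1-7\kappa)\omega\ge\omega-\nu/2$.

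If $w_i(x)>3s_i$, then within distance $s_i/2$ of $x$ the earlier terms are constant and $\chi(\tilde w_i/s_i)=1$. Property (c) for the block gives $t'\le\varsigma'$ with $D_{t'}G_j\ge\Omega(\omega-\nu'/2)-1\ge1\ge\omega$.

*Proof of (b).* Put $y=x+th$. First let $t\ge s_i/\kappa^2$. Then $G(y)\le\max\{2s_i/\kappa,\ \eta+t\omega\}$, so $D_tG\le\omega_++2\kappa$. If $\omega\ge\nu/2$, use the $t'$ just constructed. Otherwise take $t'=t$ and use $D_tG_j\ge-2\kappa$.

Now let $t<s_i/\kappa^2$. The terms after $E_i$ vanish on $[x,y]$. Thus $G(y)-G_j(y)\le\kappa^2s_i$, and this difference is zero if $w_i(y)\le s_i$. So $t'=t$ works unless $t<\kappa s_i$ and $w_i(y)>s_i$.

In this remaining case the earlier terms are constant on $[x,y]$. The first summand of $E_i$ has a $2/s_i$-Lipschitz gradient; call its value at $x$ the vector $q$. For $0<\tau\le t$,
$$\big|D_\tau G-\langle q,h\rangle-\Omega\,\chi(\tilde w_i(x)/s_i)\,D_\tau G^{(i)}\big|\le\frac{\tau}{s_i}+\frac{\Omega\varsigma'}{s_i}\le2\kappa .$$
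The same estimate holds for $G_j$ and $G_j^{(i)}$. Property (b) for the block now gives (b), with error at most $\Omega\nu'+4\kappa\le\nu$. □

**Theorem 3.** *For every integer $d\ge1$ and every $\vartheta\in(0,1)$, there are $\varepsilon_0,c_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $n$ be sufficiently large, and let $\mathbb S$ be as in Assumption 1. For every randomized method with fewer than $c_0\ln^dn$ rounds, there are a 1-Lipschitz function and a $\vartheta\varepsilon$-accurate oracle for which it returns an $\varepsilon$-minimizer with probability at most $1/n$.*

*Proof.* Apply Lemma 9 with $\nu=\vartheta/5$ and $L=\lfloor\ln n/(20\ln M)\rfloor$. Then $\varsigma\le n^{-1/20}$. Let $\varepsilon_0=1/(5M)$, and define
$$F_j=5\varepsilon G_j\quad(j<m),\qquad F_m=F=5\varepsilon\max\{G,\ \tfrac12(z_m-\tfrac12)\}.$$
The function $F$ is 1-Lipschitz. Its maximum is at least $5\varepsilon/4$, while $F\le5\varepsilon\varsigma$ at $m$-blind points. This gives (ii) of Lemma 8.

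Condition (i) is trivial for $j=m$, so let $x$ be $j$-blind with $j<m$. Then $F(x)=F_j(x)$. If the maximum at $y=x+th\in\mathbb S$ is attained by $G$, then (i) follows from (b) with $\delta=5\varepsilon\nu=\vartheta\varepsilon$. Otherwise $t\omega\ge\frac12-\eta$, where $\omega=z_j(h)$. As $t\le2$ and $\omega\le1$, both $t$ and $\omega$ are at least $1/5$. By (c), some $t'\le\varsigma\le t$ satisfies
$$D_{t'}F_j\ge5\varepsilon(\omega-\nu/2)\ge5\varepsilon\omega/2\ge D_tF .$$
Lemma 8 applies with $m=L^d$. □

## 5. Conclusion

We have shown that a target level method based on weak subdifferentials can find approximate global minimizers of arbitrary Lipschitz functions on a cube or ball, provided that it samples at random and uses whole weak subdifferentials. At every fixed accuracy $\varepsilon\in(0,1)$, the optimal number of exact queries lies between $\Omega(\ln n/\ln\ln n)$ and $(\ln n)^{O(1/\varepsilon^2)}$. Thus the exponential dependence on the dimension disappears, but the dimension-free rate of the convex case cannot be recovered. With an $\varepsilon/100$-accurate oracle the complexity is still polylogarithmic, and its degree necessarily tends to infinity as $\varepsilon\to0$.

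Our bounds do not determine the optimal degree. They also leave open whether an exact oracle permits a bound polynomial in both $\ln n$ and $1/\varepsilon$.
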